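\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dx}{\,{\mathrm d}x}
\newcommand{\dt}{\,{\mathrm d}t}
\newcommand{\Om}{\Omega}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pt}{\partial_t}
\newcommand{\grad}{\nabla}
\newcommand{\weak}{\rightharpoonup}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfh}{\mathbf{h}}
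\newcommand{\bfj}{\mathbf{j}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bfF}{\mathbf{F}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfxi}{\boldsymbol{\xi}}
\newcommand{\bfpsi}{\boldsymbol{\psi}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\cost}{\mathcal{J}}

\begin{document}

\title{Localized stabilization of steady compressible Navier-Stokes flows: a criterion, genericity, and a counterexample to unique continuation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stabilization of a smooth steady compressible flow by a force supported in a prescribed open set is studied in a bounded three dimensional domain with no-slip boundary. The pressure is $a\rho^\gamma$ with $\gamma>3/2$, and the external force is $\rho\bff+\bfg$. The flow has positive density, but may be large and unstable. Local exponential stabilization of all finite energy weak solutions of the same mass, by a sampled finite dimensional feedback, is shown to be equivalent to unique continuation for the unstable adjoint modes. For incompressible fluids this property always holds. Here it is established for every flow and every control set, provided that the total force is split generically between $\bff$ and $\bfg$. It also holds, for all forces, if almost every streamline meets the control set or if the flow is axisymmetric and azimuthal. In general it is false. For suitable smooth $\bff$ and $\bfg$, a steady flow is constructed which has an unstable adjoint mode supported in a prescribed ball. This flow is not stabilizable from the whole exterior of the ball.
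\end{abstract}

\section{Introduction}
\subsection{Governing equations}
Let $\Om\subset\R^3$ be a bounded connected open set with smooth boundary. We consider a barotropic viscous fluid in $\Om$ with density $\rho$ and velocity $\bfu$, driven by a \emph{distributed control} $\bfU$:
\begin{equation}\label{NS}\begin{aligned}
\Pt\rho+\diver(\rho\bfu)&=0,\\
\Pt(\rho\bfu)+\diver(\rho\bfu\otimes\bfu)+\grad p(\rho)&=\La\bfu+\rho\bff+\bfg+\bfU,\qquad \bfu|_{\partial\Om}=0.
\end{aligned}\end{equation}
The forces $\bff,\bfg\in C^\infty(\overline\Om;\R^3)$, per unit mass and per unit volume, do not depend on time. The constitutive laws are
\[
p(\rho)=a\rho^\gamma,\qquad \La\bfu=\nu\grad\diver\bfu-\mu\curl\curl\bfu,
\]
with $a>0$, $\gamma>3/2$, $\mu>0$ and $\nu\ge 4\mu/3$. These assumptions are in force throughout.

A \emph{steady flow} is a pair $(r,\bfv)$, smooth on $\overline\Om$, with $r>0$ on $\overline\Om$, $\bfv|_{\partial\Om}=0$ and
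\begin{equation}\label{steady}
\diver(r\bfv)=0,\qquad r\bfv\cdot\grad\bfv+\grad p(r)=\La\bfv+r\bff+\bfg .
\end{equation}
No smallness is assumed. Given a steady flow, put
\[
\varrho=\rho-r,\qquad \bfw=\bfu-\bfv,\qquad \bfm=\rho\bfw,\qquad z=(\varrho,\bfm),\qquad \bfh=\bff-\bfv\cdot\grad\bfv,
\]
and let $P=[p(\rho)-p(r)-p'(r)\varrho]/(\gamma-1)\ge0$. Then \eqref{NS} becomes
\begin{equation}\label{pert}\begin{aligned}
&\Pt\varrho+\diver(\varrho\bfv+\bfm)=0,\\
&\Pt\bfm+\diver(\bfm\otimes\bfv)+\bfm\cdot\grad\bfv+\grad(p'(r)\varrho)-\La\bfw-\varrho\bfh-\bfU\\
&\hspace{150pt}=-\diver(\rho\bfw\otimes\bfw)-(\gamma-1)\grad P.
\end{aligned}\end{equation}
Discarding the quadratic terms gives the \emph{linearized system}
\begin{equation}\label{lin}\begin{aligned}
\Pt\varrho+\diver(\varrho\bfv+r\bfw)&=0,\\
r(\Pt\bfw+\bfv\cdot\grad\bfw+\bfw\cdot\grad\bfv)+\grad(p'(r)\varrho)&=\La\bfw+\varrho\bfh+\bfU,\qquad \bfw|_{\partial\Om}=0,
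\end{aligned}\end{equation}
whose state is $z=(\varrho,\bfm)$ with $\bfm=r\bfw$. A force cannot change the total mass, so for both systems we always assume $\int_\Om\varrho\dx=0$.

\subsection{Notation}
The norm of $L^q(\Om)$ is written $\|\cdot\|_q$, and Bochner spaces over $(0,T)$ are abbreviated to $L^q_t(H^k_x)$ and the like. The Jacobian matrix of $\bfv$ is $\grad\bfv$, and $(\diver(\bfm\otimes\bfv))_i=\diver(m_i\bfv)$. The form associated with $-\La$ is
\[
\mathfrak a(\bfw,\Phi)=\int_\Om(\nu\diver\bfw\diver\Phi+\mu\curl\bfw\cdot\curl\Phi)\dx .
\]
It satisfies $\mathfrak a(\bfw,\bfw)\ge\mu\|\grad\bfw\|_2^2$ on $H^1_0$. The state space of \eqref{lin} is
\[
X=\Big\{(\varrho,\bfm)\in L^2(\Om)^4:\int_\Om\varrho\dx=0\Big\}.
\]
Its dual $X^*$ consists of the pairs $y=(\sigma,\bfxi)\in L^2(\Om)^4$, with $\sigma$ taken modulo constants. The pairing is $\langle z,y\rangle=\int_\Om(\varrho\sigma+\bfm\cdot\bfxi)\dx$. In spectral arguments the spaces are complexified and the pairing remains bilinear. We also use the weak norm $|z|_*=\|z\|_{H^{-3}(\Om)}$. The symbol $\lesssim$ denotes an inequality up to a constant factor.

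\subsection{Weak solutions of the governing equations}
The energy of a state is $E=\int_\Om[\,|\rho\bfu|^2/(2\rho)+p(\rho)/(\gamma-1)]\dx$. Finite energy includes the requirement that the momentum vanish almost everywhere on $\{\rho=0\}$.

\begin{definition}\label{weakdef}
Let $\bfU\in L^2_t(L^2_x)$. A (finite energy) weak solution on $[0,T]$ is a distributional solution of \eqref{NS} with $E(0)<\infty$ and
\[
0\le\rho\in C([0,T];L^1),\qquad \bfu\in L^2_t(H^1_{0,x}),\qquad \rho\bfu\in C_{\rm weak}([0,T];L^{2\gamma/(\gamma+1)}),
\]
which has the following two properties. After extension by zero, the continuity equation holds in $(0,T)\times\R^3$, also in the renormalized sense. For $t_0=0$ and almost every $t_0>0$, and for all $t\in[t_0,T]$,
\begin{equation}\label{energy}
E(t)+\int_{t_0}^t\mathfrak a(\bfu,\bfu)\le E(t_0)+\int_{t_0}^t\!\int_\Om(\rho\bff+\bfg+\bfU)\cdot\bfu .
\end{equation}
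\end{definition}

\begin{theorem}\label{exist}
If $\bfU$ is bounded, every initial state of finite energy admits a weak solution on $[0,T]$.
\end{theorem}
This is the theorem of Lions \cite{lions} and Feireisl, Novotn\'y and Petzeltov\'a \cite{fnp}. See \cite[Chapter 7]{ns} for forces of the form $\rho\bff+\bfg$. Inequality \eqref{energy} extends from almost all $t$ to all $t$ by weak lower semicontinuity. We never use uniqueness of weak solutions, or pointwise bounds on their density.

The distance to the steady flow is measured by the \emph{relative energy}
\[
\En=\int_\Om\Big(\frac{|\bfm|^2}{2\rho}+P\Big)\dx .
\]
For solutions of \eqref{lin}, the same symbol denotes $\int_\Om(|\bfm|^2+p'(r)|\varrho|^2)/(2r)\dx$. This is the square of an equivalent Hilbert norm on $X$.

\subsection{Stabilization problem}
Let $\omega\subset\Om$ be a nonempty open set. Admissible controls vanish outside $\omega$. For both \eqref{NS} and \eqref{lin} we consider the tracking-type \emph{cost functional}
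\[
\cost=\int_0^\infty\big(\En(t)+\|\bfU(t)\|_2^2\big)\dt .
\]
We seek controls in the form of a sampled finite dimensional feedback,
\begin{equation}\label{fb}
\bfU(t)=\sum_{i=1}^N\langle z(n\tau),y_i\rangle\,\bfpsi_i\qquad\text{for } n\tau\le t<(n+1)\tau,\quad n=0,1,\dots,
\end{equation}
where $\tau>0$, $y_i\in C_c^\infty(\Om;\R^4)$ and $\bfpsi_i\in C_c^\infty(\omega;\R^3)$. A \emph{closed loop solution} is a concatenation of weak solutions on the intervals $[n\tau,(n+1)\tau]$ with this control. By Theorem \ref{exist}, one exists for all time from every initial state of finite energy.

\begin{definition}\label{stabdef}
A steady flow is stabilizable from $\omega$ if there are a feedback \eqref{fb} and constants $C,\kappa,\delta>0$ such that every closed loop solution with $\En(0)\le\delta$ satisfies
\[
\En(t)\le Ce^{-\kappa t}\En(0)\qquad\text{for all }t\ge0 .
\]
\end{definition}

Doboszczak, Mohan and Sritharan \cite{dms} derive a maximum principle for the system linearized about a general smooth flow, with a quadratic cost of this type on a finite horizon. They work with the linear model because regular solutions of \eqref{NS} are lacking and because linearization loses regularity. This leaves two questions. Does the linear control problem tell us whether the nonlinear fluid can be held near the flow? If so, which flows can be held by a localized force?

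For incompressible fluids, every smooth steady flow can be stabilized from every open set. See Barbu and Triggiani \cite{bt}, and Fursikov \cite{fur} for boundary controls. The method is to reduce the problem to finitely many unstable modes \cite{tri}, to apply the Fattorini--Hautus test \cite{bata}, and to verify the test by unique continuation, as in the theorem of Fabre and Lebeau \cite{fl}.

For compressible fluids, the stabilization results known to us concern constant states in one dimension \cite{crr,cmrr,mrr}. In two and three dimensions, Ervedoza, Glass and Guerrero \cite{egg} prove local exact controllability to a constant state with nonzero velocity, using controls on the whole boundary. The linearization at rest is not null controllable by localized controls in one or two dimensions \cite{maity}. Without control, exponential decay of weak solutions to a fluid at rest is proved in \cite{ps,sx}, by combining the energy inequality with the Bogovski\u{\i} operator. We know of no earlier stabilization result for general steady flows in more than one dimension.

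We show that the linear problem does decide the nonlinear one, and that the incompressible answer to the second question is true generically but false in general. The proofs borrow the finite dimensional reduction just described, the relative energy inequality of \cite{fjn}, and the effective viscous flux \cite{lions}. Carleman estimates with a common weight for equations of different types appear in \cite{at,crz}. Generic uniqueness results in control theory go back at least to J.-L. Lions and Zuazua \cite{lz}.

\section{The adjoint system and main theorems}
Pairing \eqref{lin} with $y=(\sigma,\bfxi)$ and integrating by parts leads to the adjoint eigenvalue problem
\begin{subequations}\label{adj}\begin{align}
\lambda\sigma&=\bfv\cdot\grad\sigma+p'(r)\diver\bfxi+\bfh\cdot\bfxi+c,\label{adj1}\\
\lambda r\bfxi&=r\grad\sigma+r\bfv\cdot\grad\bfxi-r(\grad\bfv)^T\bfxi+\La\bfxi .\label{adj2}
\end{align}\end{subequations}
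The constant $c$ is the multiplier of the mass constraint.

\begin{definition}
An adjoint mode is a distributional solution $(\sigma,\bfxi)\in L^2\times H^1_0$ of \eqref{adj}, for some $\lambda,c\in\mathbb C$, with $\bfxi\not\equiv0$. It is called unstable if $\re\lambda\ge0$.
\end{definition}
If $y$ is an adjoint mode and $z$ solves \eqref{lin}, then
\begin{equation}\label{moment}
\frac{\mathrm d}{\mathrm dt}\langle z,y\rangle=\lambda\langle z,y\rangle+\int_\Om\bfU\cdot\bfxi\dx .
\end{equation}
Thus the control has no effect on $\langle z,y\rangle$ when $\bfxi$ vanishes on $\omega$. The first theorem states that this is the only obstruction, even for the nonlinear system.

\begin{theorem}[Criterion]\label{crit}
For any steady flow and any nonempty open $\omega\subset\Om$, the following are equivalent.
\begin{itemize}
\item[(a)] The flow is stabilizable from $\omega$.
\item[(b)] There are $C,\delta>0$ such that each initial state with $\En(0)\le\delta$ admits an admissible control and a global weak solution of \eqref{NS} with $\cost\le C\En(0)$.
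\item[(c)] Each $z(0)\in X$ admits an admissible control for which the solution of \eqref{lin} has $\cost<\infty$.
\item[(d)] No unstable adjoint mode has $\bfxi=0$ on $\omega$.
\end{itemize}
\end{theorem}

System \eqref{adj} is not elliptic: every surface made of streamlines of $\bfv$ is characteristic. Condition (d) is therefore the heart of the matter, and it is the subject of the next three theorems.

\begin{theorem}[Geometric conditions]\label{geom}
A steady flow is stabilizable from the nonempty open set $\omega$ in each of the following cases.
\begin{itemize}
\item[(i)] Almost every point of $\Om$ lies on a streamline that meets $\omega$.
\item[(ii)] The domain is invariant under rotations about an axis, and $\bfv$ is axisymmetric and purely azimuthal.
\end{itemize}
\end{theorem}

By \eqref{steady}, a flow determines only the total force $r\bff+\bfg$. We may therefore keep $(r,\bfv)$ fixed, choose $\bff$ freely, and define $\bfg$ by \eqref{steady}.

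\begin{theorem}[Generic stabilizability]\label{gen}
Fix a steady flow $(r,\bfv)$ and a nonempty open set $\omega$. The forces $\bff$ for which the flow is stabilizable from $\omega$, with $\bfg$ defined by \eqref{steady}, form an open dense subset of $C^\infty(\overline\Om;\R^3)$. For a residual set of $\bff$, the flow is stabilizable from every nonempty open subset of $\Om$.
\end{theorem}

\begin{theorem}[Trapped unstable modes]\label{counter}
Let $B$ be a ball with $\overline B\subset\Om$, and let $\lambda>0$. There exist smooth forces $\bff,\bfg$ and a steady flow having an adjoint mode with eigenvalue $\lambda$ such that
\[
\sigma\in C(\overline\Om),\qquad \bfxi\in C^1(\overline\Om),\qquad (\sigma,\bfxi)=0\ \text{ outside } B .
\]
For $\omega=\Om\setminus\overline B$, properties (a)--(d) all fail, and \eqref{lin} is not approximately controllable in $X$ in any time.
\end{theorem}

\begin{remark}
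Theorems \ref{crit} and \ref{geom} hold for all smooth forces, including the case $\bfg=0$ considered in \cite{dms}. Theorems \ref{gen} and \ref{counter} use both forces, and we do not know whether they have analogues with $\bfg=0$. The stabilization is local, but only in the sense of energy. The initial density may be discontinuous, unbounded, or zero on a small set.
\end{remark}

\section{Mathematical preliminaries}
We begin with the linear system, for which see also \cite{gl}.

\begin{lemma}\label{wp}
For $z(0)\in X$ and $\bfU\in L^2_t(H^{-1}_x)$, system \eqref{lin} has a unique solution with $z\in L^\infty_t(X)$ and $\bfw\in L^2_t(H^1_{0,x})$. It belongs to $C([0,T];X)$. For $\bfU=0$ the solutions define a strongly continuous semigroup $S(t)$. Its generator $A$ acts as the differential operator in \eqref{lin}, and $\bfw\in H^1_0$ for $z\in D(A)$. The eigenvectors of $A^*$ are exactly the adjoint modes.
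\end{lemma}
\begin{proof}
The flow of $\bfv$ is a group of diffeomorphisms of $\overline\Om$. Given $\bfw$, the first equation is solved uniquely by characteristics, and for $T\le1$
\[
\|\varrho\|_{L^\infty_t(L^2_x)}\lesssim\|\varrho(0)\|_2+T^{1/2}\|\bfw\|_{L^2_t(H^1_x)} .
\]
Given $\varrho$, the second equation is a coercive parabolic system with source in $L^2_t(H^{-1}_x)$. The composite map is a contraction on $L^2_t(H^1_{0,x})$ for small $T$, and we iterate in time.

The same argument applies to \eqref{adj} with $\lambda$ replaced by $\Pt$. The resulting semigroup on $X^*$ is $S(t)^*$. To see this, differentiate $\langle z(t),y(T-t)\rangle$, using characteristics for the density term and the duality of $H^{-1}$ and $H^1_0$ for the velocity term. The assertions about the generators follow from uniqueness and from the representation of the resolvent as a Laplace transform. Note that $\bfxi\equiv0$ forces $\sigma$ to be constant, by \eqref{adj2}.
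\end{proof}

For the nonlinear system write $\rho^\sharp=\rho\,1_{\{\rho>2r\}}$. The function $P$ is comparable to $\varrho^2$ where $\rho\le2r$, and to $\rho^\gamma$ elsewhere. Hence
\begin{equation}\label{elem}
\|z1_{\{\rho\le2r\}}\|_2^2+\|z1_{\{\rho>2r\}}\|_1+\|\rho^\sharp\|_{3/2}^{3/2}\lesssim\En,\qquad
\|\varrho\|_{6/5}^2+\|z\|_1^2\lesssim\En .
\end{equation}
The second bound uses that the mass is fixed, together with $\|\rho^\sharp\|_{6/5}^2\le\|\rho^\sharp\|_1\|\rho^\sharp\|_{3/2}\lesssim\min(1,\En)\En^{2/3}$.

The next proposition says that the relative energy contracts, up to a term involving only a weak norm. Its proof is given in the Appendix.

\begin{proposition}\label{apriori}
Every weak solution of \eqref{NS} on $[0,T]$ satisfies
\begin{equation}\label{basic}
\sup_{[0,T]}\En+\|\grad\bfw\|^2_{L^2_t(L^2_x)}\le C_T\big(\En(0)+\|\bfU\|^2_{L^2_t(H^{-1}_x)}\big).
\end{equation}
There is $T_0>0$ such that for each $T\ge T_0$ there are $C_T,\delta_T>0$ with the following property. If $\En(0)+\|\bfU\|^2_{L^2_t(H^{-1}_x)}\le\delta_T$, then
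\begin{equation}\label{contr}
\En(T)\le\frac12\En(0)+C_T\Big(\sup_{[0,T]}|z|_*^2+\|\bfU\|^2_{L^2_t(H^{-1}_x)}\Big).
\end{equation}
Both estimates also hold for \eqref{lin}, with no smallness condition.
\end{proposition}

\begin{lemma}\label{spec}
\begin{itemize}
\item[(i)] The spectrum of $A$ in $\{\re\lambda\ge0\}$ consists of finitely many isolated eigenvalues of finite algebraic multiplicity. If $X=X_+\oplus X_-$ is the associated spectral decomposition, with $\dim X_+<\infty$, then $S(t)$ decays exponentially on $X_-$.
\item[(ii)] Let $\re\lambda\ge0$ and $(\lambda-A)z_n=(0,\bfU_n)$, where $z_n\weak0$ in $X$ and $\bfU_n\weak0$ in $L^2$. Then $\|\varrho_n\|_2+\|\grad\bfw_n\|_2\to0$.
\end{itemize}
\end{lemma}
\begin{proof}
Take $T=T_0$. By \eqref{basic}, the equations and the Arzel\`a--Ascoli theorem, the map $z\mapsto S(\cdot)z$ is compact from $X$ to $C([0,T];H^{-3})$. Hence the last term of \eqref{contr} is at most $\En(0)/4$ on a closed subspace of finite codimension. In the energy norm, $S(T)$ is therefore the sum of an operator of finite rank and one of norm less than $1$. Assertion (i) holds for every semigroup with this property \cite[Theorem V.3.7]{en}.

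For (ii), apply \eqref{contr} to the real and imaginary parts of $e^{\lambda t}z_n$, which solves \eqref{lin} with control $e^{\lambda t}\bfU_n$. Since $|z_n|_*+\|\bfU_n\|_{H^{-1}}\to0$, we obtain $\En(z_n)\le\frac12\En(z_n)+o(1)$. Thus $z_n\to0$ in $X$, and \eqref{basic} gives $\grad\bfw_n\to0$ in $L^2$.
\end{proof}

\begin{lemma}\label{limit}
Consider weak solutions of \eqref{NS} on $[0,T]$ with $\En_n(0)+\|\bfU_n\|^2_{L^2_t(L^2_x)}\lesssim\e_n^2$, where $0<\e_n\to0$. Along a subsequence, $\bfU_n/\e_n\weak\bfU$ in $L^2_t(L^2_x)$ and $z_n/\e_n\to z$ in $C([0,T];H^{-3})$. The limit solves \eqref{lin} with control $\bfU$, and for all $t$
\[
\|z(t)\|_2^2\le C\liminf_n\En_n(t)/\e_n^2,
\]
with $C$ independent of $T$ and of the sequence.
\end{lemma}
\begin{proof}
By \eqref{basic} and \eqref{elem}, $z_n(t)/\e_n$ is the sum of a term bounded in $L^2$ and a term tending to zero in $L^1$, uniformly in $t$. Moreover $\bfw_n/\e_n$ is bounded in $L^2_t(H^1_{0,x})$. The right side of \eqref{pert} is $O(\e_n^2)$ in $L^\infty_t(H^{-3}_x)$, and $\bfm_n-r\bfw_n=\varrho_n\bfw_n$ is $O(\e_n^2)$ in $L^2_t(L^1_x)$. Hence $\Pt z_n/\e_n$ is bounded in $L^2_t(H^{-3}_x)$, and the Arzel\`a--Ascoli theorem applies. We divide \eqref{pert} by $\e_n$ and pass to the limit. The last bound follows from \eqref{elem} and weak lower semicontinuity.
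\end{proof}

We shall use three known results. The first is the case of compactly supported functions in the estimate of Imanuvilov and Puel \cite{ip}.

\begin{theorem}[Carleman estimate]\label{carl}
Let $\psi$ be smooth with $\grad\psi\ne0$ near a compact set $K'\subset\R^3$, and put $\varphi=e^{\Lambda\psi}$. There are $C,\Lambda_0$ such that, for $\Lambda\ge\Lambda_0$ and $\alpha\ge\alpha_0(\Lambda)$,
\[
\int\big(|\grad y|^2+\alpha^2\Lambda^2\varphi^2|y|^2\big)e^{2\alpha\varphi}\dx\le C\alpha\int\varphi|\bfF|^2e^{2\alpha\varphi}\dx
\]
whenever $y\in H^1$ and $\bfF\in L^2$ are supported in $K'$ and $\Delta y=\diver\bfF$.
\end{theorem}

\begin{theorem}[Bony \cite{bony}]\label{bony}
Let $K$ be relatively closed in $\Om$. Suppose that $\bfv(x_0)$ is tangent to $\partial B$ whenever $B\subset\Om\setminus K$ is a ball and $x_0\in\partial B\cap K$. Then every streamline that meets $K$ is contained in $K$.
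\end{theorem}

\begin{theorem}[Sternberg \cite{st}]\label{stern}
A smooth planar vector field with a zero whose eigenvalues are $k$ and $-1$, where $k>0$ is irrational, is conjugate to its linear part by a local $C^\infty$ diffeomorphism tangent to the identity.
\end{theorem}

\section{Proof of the stabilizability criterion}
We prove Theorem \ref{crit}. For a closed loop solution, \eqref{elem} gives
\begin{equation}\label{Ubound}
\|\bfU(t)\|_2^2\lesssim|z(n\tau)|_*^2\lesssim\En(n\tau),\qquad n\tau\le t<(n+1)\tau .
\end{equation}
Hence (a) implies (b).

Assume (b), and let $z_0\in X$ be a bounded function. Apply (b) to the initial states $z(0)=\e z_0$, whose relative energy is at most $C\e^2\|z_0\|_2^2$ for small $\e$. Lemma \ref{limit}, a diagonal argument in $T$ and Fatou's lemma give an admissible control for \eqref{lin} with datum $z_0$ and $\cost\le C\|z_0\|_2^2$. Every element of $X$ is the sum of a series of bounded functions that converges absolutely in $X$. Hence (c) follows by linearity.

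If (d) fails, then \eqref{moment} gives $\langle z(t),y\rangle=e^{\lambda t}\langle z(0),y\rangle$ for all admissible controls. This is not square integrable unless $\langle z(0),y\rangle=0$. Thus (c) implies (d).

It remains to deduce (a) from (d). We first construct the feedback. Let $\mathbb P$ be the spectral projection onto $X_+$, and let $A_+=A|_{X_+}$. Choose $\bfpsi_1,\dots,\bfpsi_N\in C_c^\infty(\omega;\R^3)$ such that the vectors $b_i=\mathbb P(0,\bfpsi_i)$ span $\{\mathbb P(0,\bfpsi):\bfpsi\in C_c^\infty(\omega;\R^3)\}$. A left eigenvector of $A_+$ annihilating all the $b_i$ would give an unstable adjoint mode with $\bfxi=0$ on $\omega$. By the finite dimensional Hautus test and pole placement, there are real linear forms $\ell_i$ on $X_+$ such that $M=A_++\sum b_i\ell_i$ has its spectrum in $\{\re\lambda<0\}$.

Use \eqref{fb} in the linear system, with $\ell_i\circ\mathbb P$ in place of $y_i$. The map $z(0)\mapsto z(\tau)$ is block triangular. Its diagonal blocks are $S(\tau)|_{X_-}$ and a matrix $I+\tau M+O(\tau^2)$. Fix $\tau$ so small that its spectral radius is less than $1$. This property is stable under small perturbations in operator norm, so we may replace each $\ell_i\circ\mathbb P$ by a nearby $y_i\in C_c^\infty(\Om;\R^4)$. The linear closed loop system then satisfies
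\begin{equation}\label{lindecay}
\|z(t)\|_2\le Ce^{-\kappa_0t}\|z(0)\|_2\qquad\text{for some }\kappa_0>0 .
\end{equation}

Now use the same feedback in \eqref{NS}. Applying \eqref{basic} and \eqref{Ubound} on successive sampling intervals gives
\begin{equation}\label{growth}
\sup_{[0,t]}\En\le C_t\,\En(0).
\end{equation}
Fix a multiple $T\ge T_0$ of $\tau$. We claim that there are an integer $J$ and $\delta>0$ such that
\begin{equation}\label{half}
\En(JT)\le\tfrac12\En(0)\qquad\text{whenever }\En(0)\le\delta .
\end{equation}
Suppose that no $\delta$ works for a given $J$. Then there are closed loop solutions with $0<\En_n(0)=\e_n^2\to0$ and $\En_n(JT)>\e_n^2/2$. Apply Lemma \ref{limit} on $[0,JT]$. The convergence is uniform in time with values in $H^{-3}$, so the limit solves the linear closed loop system. It obeys \eqref{lindecay} with $\|z(0)\|_2\le C$.

Put $e_j=\limsup_n\En_n(jT)/\e_n^2$ along the subsequence. By \eqref{growth}, estimate \eqref{contr} applies on each interval $[jT,(j+1)T]$, $j<J$, for large $n$. Together with \eqref{Ubound} it gives
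\[
e_0=1,\qquad e_{j+1}\le\tfrac12e_j+Ce^{-2\kappa_0jT}\quad(0\le j<J),
\]
where $C$ does not depend on $J$ or on the sequence. For large $J$ this forces $e_J<1/2$, a contradiction. Thus \eqref{half} holds. Iterating it and using \eqref{growth} in between proves (a). \qed

\section{Unique continuation along streamlines}
We prove Theorem \ref{geom} by verifying (d). Let $(\sigma,\bfxi)$ be an unstable adjoint mode with $\bfxi=0$ on $\omega$, and let $B_0\subset\omega$ be a ball. By \eqref{adj2}, $\sigma$ is constant on $B_0$. After subtracting this constant we have $\sigma=0$ on $B_0$, and hence $c=0$. Let $K\subset\Om\setminus B_0$ be the support of $(\sigma,\bfxi)$ in $\Om$.

\begin{lemma}\label{touch}
Let $\psi$ be smooth on an open set $\mathcal V\subset\Om$, with $\grad\psi\ne0$. Suppose that $\bfv\cdot\grad\psi$ is everywhere positive, everywhere negative, or identically zero. If $\psi\le0$ on $K\cap\mathcal V$ and $K_0=\{x\in K\cap\mathcal V:\psi(x)=0\}$ is compact, then $K_0$ is empty.
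\end{lemma}
\begin{proof}
Put $G=\nu\diver\bfxi+r\sigma$ and $\mathbf W=\mu\curl\bfxi$. The operator
\[
\mathcal D(G,\mathbf W)=(-\diver\mathbf W,\ \grad G-\curl\mathbf W)
\]
satisfies $\mathcal D^2=-\Delta$. The definitions and \eqref{adj} give
\begin{gather}
|\mathcal D(0,\bfxi)|\lesssim|G|+|\mathbf W|+|\sigma|,\qquad |\mathcal D(G,\mathbf W)|\lesssim|\grad\bfxi|+|\bfxi|+|\sigma|,\label{dirac}\\
\big(\lambda+rp'(r)/\nu\big)\sigma-\bfv\cdot\grad\sigma=p'(r)G/\nu+\bfh\cdot\bfxi .\label{transp}
\end{gather}
In particular $(G,\mathbf W)\in H^1_{\rm loc}$.

Fix a compact neighborhood $K'\subset\mathcal V$ of $K_0$. Put $\varphi=e^{\Lambda\psi}$ and $[Y]=\|e^{\alpha\varphi}Y\|_2$. Applying Theorem \ref{carl} to each component, we have
\begin{equation}\label{carlD}
\alpha^{-1/2}[\grad Y]+\alpha^{1/2}\Lambda[Y]\le C[\mathcal DY]
\end{equation}
for $Y\in H^1$ supported in $K'\cap\{|\psi|\le1/\Lambda\}$. Let $\chi$ be a cutoff supported in this set and equal to $1$ near $K_0$. On the compact set $K\cap\supp\grad\chi$ we have $\varphi\le1-\delta$ for some $\delta>0$. Every term containing $\grad\chi$ is therefore bounded by a multiple of $\mathcal R=C_\Lambda e^{\alpha(1-\delta)}$. Below, $C$ is independent of $\Lambda$ and $\alpha$, and $\alpha$ is large depending on $\Lambda$.

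By \eqref{transp}, the function $\Sigma=e^{\alpha\varphi}\chi\sigma$ solves
\[
\big(\lambda+rp'(r)/\nu+\alpha\bfv\cdot\grad\varphi\big)\Sigma-\bfv\cdot\grad\Sigma
=e^{\alpha\varphi}\big(\chi p'(r)G/\nu+\chi\bfh\cdot\bfxi-\sigma\bfv\cdot\grad\chi\big).
\]
In each of the three cases, the real part of the coefficient on the left has one sign on $K'$ and is bounded away from zero uniformly. Multiply by $r\overline\Sigma$, integrate, and take real parts. The transport term drops out because $\diver(r\bfv)=0$, and we obtain
\[
[\chi\sigma]\le C\big(\mathcal N+[\chi\bfxi]+\mathcal R\big),\qquad \mathcal N:=[\chi G]+[\chi\mathbf W].
\]
Combining this with \eqref{carlD} for $Y=(0,\chi\bfxi)$ and absorbing $[\chi\bfxi]$, we find
\[
\alpha^{-1/2}[\grad(\chi\bfxi)]+[\chi\bfxi]+[\chi\sigma]\le C(\mathcal N+\mathcal R).
\]
Now \eqref{carlD} for $Y=\chi(G,\mathbf W)$ and \eqref{dirac} yield $\alpha^{1/2}\Lambda\mathcal N\le C\alpha^{1/2}(\mathcal N+\mathcal R)$. Fix $\Lambda\ge\max(\Lambda_0,2C)$. Then $\mathcal N\le\mathcal R$, and so $[\chi\sigma]+[\chi\bfxi]\le C\mathcal R$. Letting $\alpha\to\infty$ shows that $\chi\sigma$ and $\chi\bfxi$ vanish where $\varphi>1-\delta$. Thus $(\sigma,\bfxi)$ vanishes near $K_0\subset K$, and $K_0$ is empty.
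\end{proof}

Suppose a ball $B(x_1,\ell)\subset\Om\setminus K$ touches $K$ at $x_0$. After shrinking it toward $x_0$, we may assume that $x_0$ is the only contact point. Lemma \ref{touch}, with $\psi=\ell^2-|x-x_1|^2$ near $x_0$, shows that $\bfv(x_0)$ is tangent to the ball. By Theorem \ref{bony}, $K$ is a union of streamlines. Hence $\bfxi=0$ on the open set swept out by the streamlines through $B_0$. Since $\omega$ is a countable union of balls, in case (i) we obtain $\bfxi\equiv0$, a contradiction.

In case (ii), take $B_0$ away from the axis. We first show that some circle about the axis misses $K$. If $\bfv\ne0$ at a point of $B_0$, the streamline through that point is such a circle. Otherwise $\bfv=0$ in the solid torus obtained by rotating $B_0$. By Lemma \ref{touch}, no ball in the complement of $K$ touches $K$ inside this torus. The torus is connected and contains $B_0$, so it misses $K$.

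Let $(R,x_3)$, $R>0$, be meridian coordinates. The projection of $K$ is then a proper closed subset of the connected meridian section of $\Om$. If it were nonempty, some closed disc in the section would meet it in exactly one point, lying on the boundary of the disc. If the disc has center $(R_1,x_{3,1})$ and radius $\ell$, the function $\psi=\ell^2-(R-R_1)^2-(x_3-x_{3,1})^2$ satisfies $\bfv\cdot\grad\psi=0$ and contradicts Lemma \ref{touch}. Hence $K$ lies on the axis, and again $\bfxi\equiv0$. This proves Theorem \ref{geom}. \qed

\section{Generic stabilizability}
The idea is that a mode which stays invisible under all perturbations of $\bff$ splits $\Om$ into two parts, such that forces in one part do not change the density in the other. The following lemma will rule this out. It is related to the characterization of compact commutators in \cite{uch}, but we prove it directly. Let $\mathcal Q=\grad\Delta^{-1}\diver$ act on $L^2(\R^3)$.

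\begin{lemma}\label{noncompact}
Let $\Om$ be the disjoint union of measurable sets $O$ and $Z$ of positive measure. Then $1_{O\cap\Om'}\mathcal Q1_Z$ is not compact on $L^2$ for some open $\Om'\Subset\Om$.
\end{lemma}
\begin{proof}
Join a density point of $O$ to a density point of $Z$ by a path in $\Om$, and let $\Om'\Subset\Om$ be a neighborhood of the path. By continuity, for every small $\ell$ there is a ball of radius $\ell$ centered on the path of which $Z$ fills exactly one half. Rescale it to the unit ball $B_1$, and let $Z_\ell\subset B_1$ be the image of $Z$. Along a sequence $\ell\to0$, the functions $1_{Z_\ell}$ converge weakly-$*$ to a function $\vartheta$ with mean $1/2$.

Suppose the operator is compact. A sequence bounded in $L^2$ and supported in shrinking balls is weakly null, and $\mathcal Q$ commutes with translations and dilations. Hence, for $\mathbf a,\mathbf b\in C_c(B_1;\R^3)$,
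\[
\int(1-1_{Z_\ell})\,\mathbf b\cdot\mathcal Q(1_{Z_\ell}\mathbf a)\dx\to0 .
\]
Off the diagonal, $\mathcal Q$ has the kernel $\mathcal K(x-x')$, where $\mathcal K=-\grad^2(4\pi|x|)^{-1}$ is smooth and nowhere zero. Taking $\mathbf a$ and $\mathbf b$ with disjoint supports, we find $(1-\vartheta(x))\vartheta(x')=0$ for almost all $(x,x')\in B_1\times B_1$. But this function has mean $1/4$.
\end{proof}

We now prove Theorem \ref{gen}. We use $\bfh=\bff-\bfv\cdot\grad\bfv$ as the parameter and write $A_\bfh$ for the generator. A change of parameter is a bounded perturbation: $(A_{\bfh+\mathbf k}-A_\bfh)z=(0,\varrho\mathbf k)$. Let $\mathcal F$ be the set of $\bfh$ for which (d) fails. By Theorem \ref{crit}, we must show that $\mathcal F$ is closed and has empty interior. The second assertion then follows by letting $\omega$ run through a countable base.

\medskip\noindent\emph{Step 1: reduction to matrices.}
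Fix a parameter. By Lemma \ref{spec}(i), the resolvent is bounded on a half plane $\{\re\lambda\ge-\kappa\}$, $\kappa>0$, with small discs about the unstable eigenvalues removed. For nearby $\bfh$, the spectrum in this half plane stays in the discs, and the Riesz projection is analytic in $\bfh$ and of constant finite rank $n$. Thus there are analytic families of $n\times n$ matrices $M_\bfh$ and of injective maps $I_\bfh:\mathbb C^n\to X^*$ with $A_\bfh^*I_\bfh=I_\bfh M_\bfh$, such that the range of $I_\bfh$ contains all unstable adjoint modes.

Let $\Xi_\bfh$ be the $\bfxi$-component of $I_\bfh$, restricted to $\omega$. Then $\bfh\in\mathcal F$ if and only if $\ker(M_\bfh-\lambda)\cap\ker\Xi_\bfh\ne0$ for some $\lambda$ with $\re\lambda\ge0$. This is a closed condition.

Suppose from now on that $\mathcal F$ contains a nonempty open set $\mathcal O$, which we shrink three times. First, near a point where the number of distinct eigenvalues of $M_\bfh$ is maximal, these eigenvalues are analytic functions $\lambda_i(\bfh)$. Second, by upper semicontinuity we may assume that each space $N_i(\bfh)=\ker(M_\bfh-\lambda_i(\bfh))\cap\ker\Xi_\bfh$ has constant dimension. It then depends smoothly on $\bfh$. Third, $\mathcal O$ is covered by the finitely many relatively closed sets $\{\re\lambda_i\ge0\}$ with $N_i\ne0$, and one of them has an interior point.

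We obtain unstable adjoint modes $y_\bfh=(\sigma_\bfh,\bfxi_\bfh)$ with eigenvalues $\lambda_\bfh$ and with $\bfxi_\bfh=0$ on $\omega$. The map $\bfh\mapsto(\lambda_\bfh,y_\bfh)\in\mathbb C\times X^*$ is continuous on $\mathcal O$ and differentiable along lines.

\medskip\noindent\emph{Step 2: a maximal zero set.}
By Fatou's lemma, the function $\bfh\mapsto\operatorname{meas}\{\bfxi_\bfh\ne0\}$ is lower semicontinuous. By Baire's theorem it has a point of continuity $\bfh\in\mathcal O$. We fix this point, drop the subscript, and put
\[
Z=\{\bfxi=0\}\supset\omega,\qquad O=\Om\setminus Z .
\]
Both sets have positive measure. Let a dot denote the derivative in a direction $\mathbf k\in C^\infty(\overline\Om;\R^3)$. Along a sequence $t\to0$, the quotients $(\bfxi_{\bfh+t\mathbf k}-\bfxi)/t$ converge to $\dot\bfxi$ almost everywhere. Hence
\[
\liminf\operatorname{meas}\{\bfxi_{\bfh+t\mathbf k}\ne0\}\ge\operatorname{meas}O+\operatorname{meas}(Z\cap\{\dot\bfxi\ne0\}).
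\]
By the choice of $\bfh$, we conclude that $\dot\bfxi=0$ almost everywhere on $Z$, for every $\mathbf k$.

\medskip\noindent\emph{Step 3: forces in $Z$ do not change the density in $O$.}
The operator $\lambda-A$ is Fredholm by Lemma \ref{spec}(i). Hence there are a closed subspace $\mathcal W\subset L^2(Z;\mathbb C^3)$ of finite codimension and a bounded linear map $\mathcal W\ni\bfU\mapsto z\in D(A)$ such that
\[
(\lambda-A)z=(0,\bfU),\qquad\langle z,y\rangle=0 .
\]
Differentiate the identity $\langle(\lambda_\bfh-A_\bfh)z,y_\bfh\rangle=0$, keeping $z$ fixed. This gives
\[
\int_\Om\varrho\,\mathbf k\cdot\bfxi\dx=\dot\lambda\langle z,y\rangle+\int_Z\bfU\cdot\dot\bfxi\dx=0 .
\]
Since $\mathbf k$ is arbitrary, $\varrho=0$ almost everywhere on $O$.

The equation $\lambda\varrho+\diver(\varrho\bfv)+\diver(r\bfw)=0$ shows that $\bfv\cdot\grad\varrho\in L^2$. This function is the $L^2$ limit of the difference quotients of $\varrho$ along the flow of $\bfv$. On $O$ those quotients vanish outside a set whose measure tends to zero. Thus $\bfv\cdot\grad\varrho=0$, and then $\diver(r\bfw)=0$, almost everywhere on $O$. Consequently the effective flux
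\[
G=\nu r^{-1}\diver(r\bfw)-p'(r)\varrho
\]
vanishes almost everywhere on $O$.

\medskip\noindent\emph{Step 4: the contradiction.}
The divergence of the momentum equation reads $\Delta(G+\Delta^{-1}\diver\bfU)=\diver\bfF$ in $\Om$, where
\[
\bfF=r(\lambda\bfw+\bfv\cdot\grad\bfw+\bfw\cdot\grad\bfv)-\varrho\bfh+\nu\grad(\bfw\cdot\grad\log r).
\]
By interior regularity $G\in H^1_{\rm loc}$, so $\grad G=0$ almost everywhere on $O$. For $\Om'\Subset\Om$ it follows that
\[
\|\mathcal Q\bfU\|_{L^2(O\cap\Om')}\le\|\grad G+\mathcal Q\bfU\|_{L^2(\Om')}\lesssim\|\varrho\|_2+\|\grad\bfw\|_2+\|\Delta^{-1}\diver\bfU\|_2 .
\]
Along any weakly null sequence in $\mathcal W$, the right side tends to zero, by Lemma \ref{spec}(ii) and Rellich's theorem. Since $\mathcal W$ has finite codimension, $1_{O\cap\Om'}\mathcal Q1_Z$ is compact for every $\Om'\Subset\Om$. This contradicts Lemma \ref{noncompact} and proves Theorem \ref{gen}. \qed

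\section{Existence of trapped unstable modes}
We prove Theorem \ref{counter}. A translation and a dilation only change the values of $a$, $\mu$ and $\nu$, so we may take $B$ to be the unit ball. Write $\bfj=r\bfv$ for the mass flux. We look for a real mode with $c=0$ of the form
\begin{equation}\label{ansatz}
\bfxi=\grad\phi,\qquad\sigma=\lambda\phi+\bfv\cdot\grad\phi-\nu\Pi,
\end{equation}
and we put $q=\Delta\phi$. Then $\La\bfxi=\nu\grad q$ and $\bfv\cdot\grad\bfxi-(\grad\bfv)^T\bfxi=2(\grad^2\phi)\bfv-\grad(\bfv\cdot\grad\phi)$. Equations \eqref{adj2} and \eqref{adj1} become
\begin{align}
r\grad\Pi&=\bfY:=\grad q+\tfrac2\nu(\grad^2\phi)\,\bfj,\label{I}\\
\bfh\cdot\grad\phi&=\mathcal R:=\lambda\sigma-\bfv\cdot\grad\sigma-p'(r)q .\label{II}
\end{align}
The plan is to choose $\phi$ and a divergence free $\bfj$ first. The density is then obtained from an integrating factor of $\bfY$, and $\bfh$ from \eqref{II}. The difficulty is to make $r$ and $\bfh$ smooth on $\partial B$, where the mode vanishes to a fractional order, and at the critical points of $\phi$.

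\medskip\noindent\emph{Step 1: the flux near the sphere.}
Use the coordinates $\zeta=x_3/|x|\in[-1,1]$ and $d=1-|x|^3$, together with the azimuth. In these coordinates Lebesgue measure has constant density. Let $b=\lambda+p'(1)/\nu$, and for $0<k<1$ put
\[
V(\zeta)=b\,\zeta(1-\zeta^2)\Big(\frac{1-\zeta^2}{1-k}+\frac{\zeta^2}{2k}\Big).
\]
Then $V'(0)=b/(1-k)$ and $V'(\pm1)=-b/k$. Therefore
\[
\eta(\zeta)=\frac{b+kV'(\zeta)}{V(\zeta)}-\frac1\zeta
\]
is an odd rational function with no poles in $[-1,1]$. It depends continuously on $k$, and vanishes identically for $k=1/3$. Fix an irrational $k$ so close to $1/3$ that the odd function $s(\zeta)=\zeta\exp\int_0^\zeta\eta$ has $s'>0$ on $[-1,1]$. By construction,
\begin{equation}\label{ode}
Vs'-kV's=bs,\qquad s'(0)=1 .
\end{equation}

Let $d_0>0$ be small, and let $\chi(d)=\chi_0(d/d_0)$, where $\chi_0\in C_c^\infty(-\frac12,\frac12)$ is fixed and equals $1$ near $0$. Define
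\[
\bfj_1=\frac{V(\zeta)}{1-\zeta^2}|x|^2\grad\zeta,\qquad
\bfj_2=-\frac{d\,V'(\zeta)}{9|x|^4}\grad d,\qquad
\bfj=(d\chi)'\,\bfj_1+\chi\,\bfj_2 ,
\]
where $(d\chi)'=\chi+d\chi'$. The fields $\bfj_1$ and $\bfj_2$ are smooth for $x\ne0$, and act as the derivations $V\partial_\zeta$ and $-dV'\partial_d$. Thus $\bfj\in C_c^\infty(\Om;\R^3)$ and $\diver\bfj=0$. By \eqref{ode},
\begin{equation}\label{eig}
\bfj\cdot\grad(s\,d^k)=b\,s\,d^k\qquad\text{for small }d>0 .
\end{equation}

\medskip\noindent\emph{Step 2: the potential.}
On the shell $0<d\le d_0$ put
\[
\phi=\frac{s(\zeta)\,d^{k+2}}{9(k+1)(k+2)} .
\]
This function has no critical points in the shell. Extend it to a smooth Morse function on $B$, with critical points $x_1,\dots,x_n\in\{d>d_0\}$.

We modify $\phi$ twice near each $x_i$, without changing its critical set. First we cut off the cubic Taylor remainder in a small ball, so that $\phi$ is quadratic near $x_i$. Then we add a small nonzero function of $|x-x_i|$ supported in an annulus inside the quadratic region. As a result, $q$ is radial in a small ball $B_i\subset\{d>d_0\}$ centered at $x_i$. It equals one and the same constant near $x_i$ and near $\partial B_i$, but it is not constant. Hence its radial derivative $q'$ takes both signs in $B_i$.

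Next we compute $\bfY$ in the shell. On functions of $(\zeta,d)$,
\[
\Delta=9|x|^4\partial_d^2-12|x|\partial_d+|x|^{-2}\partial_\zeta(1-\zeta^2)\partial_\zeta .
\]
Every smooth function that is odd in $\zeta$ is a smooth multiple of $s$. It follows that $q=s\,d^k(1+d\,Q)$ with $Q(\zeta,d)$ smooth up to $d=0$.

Consider the class of fields $a_1\grad\zeta+a_2\grad d$ with $a_1,a_2$ smooth in $(\zeta,d)$. It is also generated by the fields $\mathbf e_3$ and $x$, so it is preserved by $\bfj_1\cdot\grad$ and $\bfj_2\cdot\grad$. Now $\grad\phi$ is $d^{k+1}$ times a field of this class, and $\bfj_l\cdot\grad d$ is a smooth multiple of $d$ for $l=1,2$. Therefore
\[
(\grad^2\phi)\,\bfj_l=\bfj_l\cdot\grad(\grad\phi)=d^{k+1}(a_{1l}\grad\zeta+a_{2l}\grad d).
\]
The function $\phi$ is odd and the fields $\bfj_l$ are invariant under the reflection $x_3\mapsto-x_3$, so $a_{2l}$ is odd in $\zeta$. We conclude that
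\begin{equation}\label{Yform}
\bfY=d^k(s'+dA_1)\grad\zeta+s\,d^{k-1}(k+dA_2)\grad d,
\end{equation}
where $A_1$ and $A_2$ are smooth in $(\zeta,d)$. They are bounded independently of $d_0$, because $\chi$ and $(d\chi)'$ are. Fix $d_0$ so small that $s'+dA_1>0$ and $k+dA_2>0$ for $0\le d\le d_0$.

\medskip\noindent\emph{Step 3: the density.}
By \eqref{Yform}, a function $\Pi(\zeta,d)$ has gradient parallel to $\bfY$ if it is a first integral of the planar field
\[
\mathcal X=s\,(k+dA_2)\,\partial_\zeta-d\,(s'+dA_1)\,\partial_d .
\]
Along a backward orbit starting in $[-1,1]\times(0,d_0]$, the quantity $|\zeta|$ does not increase and $d$ grows exponentially. The orbit therefore reaches the segment $d=d_0$, transversally. Let $\Pi_1$ be the value of $q$ at the point of arrival. This is a smooth first integral, and $\partial_\zeta\Pi_1>0$ because $\partial_\zeta q>0$ on $d=d_0$. For $d\ge d_0/2$ we have $\bfY=\grad q$, and so $\Pi_1=q$. We extend $\Pi_1$ by $q$ to the rest of $B$.

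To obtain smoothness at the sphere we must reparametrize $\Pi_1$. The origin is a saddle of $\mathcal X$ with eigenvalues $k$ and $-1$, and both axes are invariant. The linearizing coordinates $(\hat\zeta,\hat d)$ of Theorem \ref{stern} are therefore $\zeta$ and $d$ multiplied by smooth factors equal to $1$ at the origin. Near the origin we obtain the first integral
\[
\Pi_0=\hat\zeta\,\hat d^{\,k}=s\,d^k\,\Gamma(\zeta,d),\qquad \Gamma\text{ smooth},\quad\Gamma(0,0)=1 .
\]
The equation $\mathcal X\Pi_0=0$ is equivalent to
\[
\mathcal X\log\Gamma=d\,(kA_1-s'A_2).
\]
This equation has smooth coefficients, and $\mathcal X\zeta\ne0$ for $\zeta\ne0$. Solving along characteristics extends $\Gamma$ to a smooth positive solution on $[-1,1]\times[0,d_1]$, for some $d_1>0$. The right side vanishes on $d=0$, so $\Gamma=1$ there. After decreasing $d_1$ we have $\partial_\zeta(s\Gamma)>0$.

On the segment $d=d_1$, both $\Pi_0$ and $\Pi_1$ have positive derivative in $\zeta$. Hence $\Pi_0=\Theta(\Pi_1)$ on this segment, for some smooth $\Theta:\R\to\R$ with $\Theta'>0$. Both sides are first integrals, so the identity holds for $0<d\le d_1$. Define $\Pi=\Theta(\Pi_1)$ on $B$. Then \eqref{I} holds with the smooth positive function
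\[
r=\frac{d^k(s'+dA_1)}{\partial_\zeta\Pi}\quad\text{for }0<d\le d_0,\qquad
r=\frac1{\Theta'(q)}\quad\text{for }d\ge d_0/2 .
\]
For $d\le d_1$ we have $r=(s'+dA_1)/\partial_\zeta(s\Gamma)$. Thus $r$ is smooth on $\overline B$, and $r=1$ on $\partial B$.

\medskip\noindent\emph{Step 4: the critical points.}
Equation \eqref{II} requires $\mathcal R(x_i)=0$. In $B_i$ we have $\bfv=0$, so
\[
\mathcal R=\lambda^2\phi-\lambda\nu\Pi-p'(r)q .
\]
Let $\theta\ge0$ be a smooth function of $|x-x_i|$ with compact support in $B_i\setminus\{x_i\}$. In $B_i$ replace
\[
\frac1r\ \text{ by }\ \frac1r+\theta,\qquad\qquad \Pi\ \text{ by }\ \Pi-\int_{|x-x_i|}^\infty\theta\,q' .
\]
This preserves \eqref{I}, changes nothing near $\partial B_i$, and leaves $r(x_i)$ unchanged. It shifts $\Pi(x_i)$ by $-\int_0^\infty\theta q'$, which can be any real number because $q'$ takes both signs. Since $\lambda\ne0$, we can arrange $\mathcal R(x_i)=0$ for every $i$.

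\medskip\noindent\emph{Step 5: the forces.}
Put $\bfv=\bfj/r$ and define $\sigma$ by \eqref{ansatz}. Near the sphere, let $\mathcal I$ be the space of products of $s\,d^{k+1}$ with smooth functions of $(\zeta,d)$. By \eqref{eig}, the operator $\bfv\cdot\grad$ preserves $\mathcal I$. Modulo $\mathcal I$ we have
\[
\phi\equiv0,\qquad q\equiv\Pi\equiv s\,d^k,\qquad\sigma\equiv-\nu s\,d^k,\qquad\bfv\cdot\grad\sigma\equiv-\nu b\,s\,d^k ,
\]
where the last relation uses $r=1$ on $\partial B$. By the choice of $b$,
\[
\mathcal R\equiv\big(-\lambda\nu+\nu b-p'(1)\big)s\,d^k=0 .
\]
On the other hand, $x\cdot\grad\phi=-|x|^3s\,d^{k+1}/(3(k+1))$. Hence $\bfh=\mathcal R\,x/(x\cdot\grad\phi)$ is smooth up to the sphere, and solves \eqref{II} near it.

Near $x_i$, the components of $\grad\phi$ are local coordinates and $\mathcal R(x_i)=0$. Thus \eqref{II} has a smooth local solution by Taylor's formula. Near any other point of $B$ we may take $\bfh=\mathcal R\grad\phi/|\grad\phi|^2$. A partition of unity gives a solution $\bfh\in C^\infty(\overline B;\R^3)$.

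Extend $r>0$ and $\bfh$ smoothly to $\overline\Om$. Put $\bfv=\bfj/r$ and $\bff=\bfh+\bfv\cdot\grad\bfv$, and define $\bfg$ by \eqref{steady}. Then $(r,\bfv)$ is a steady flow. Extend $\phi$, $\Pi$ and $\sigma$ by zero outside $B$. Since $k>0$, we have $\phi\in C^2\cap W^{3,1}$ and $\Pi,\sigma\in C\cap W^{1,1}$. Equations \eqref{I} and \eqref{II} therefore hold in the sense of distributions in $\Om$, with no terms on $\partial B$. Thus $y=(\sigma,\grad\phi)$ is the required adjoint mode.

For $\omega=\Om\setminus\overline B$ condition (d) fails, and so do (a)--(c) by Theorem \ref{crit}. Finally, by \eqref{moment}, every state of \eqref{lin} reachable from zero lies in the hyperplane $\langle z,y\rangle=0$. This completes the proof of Theorem \ref{counter}. \qed

\appendix
\section{Proof of Proposition \ref{apriori}}
\subsection{A priori estimates}
Combine \eqref{energy} with the momentum equation tested by $\bfv$, and with the continuity equation tested by $|\bfv|^2/2-p'(r)/(\gamma-1)$. This yields the relative energy inequality of \cite{fjn}. In view of \eqref{steady}, it reads
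\begin{equation}\label{rel}\begin{aligned}
\En(t)+\int_{t_0}^t\mathfrak a(\bfw,\bfw)\le\En(t_0)+\int_{t_0}^t\!\int_\Om\Big[&\varrho\Big(\bfh-\frac{\grad p(r)}r\Big)\cdot\bfw-\rho(\bfw\cdot\grad\bfv)\cdot\bfw\\
&-(\gamma-1)P\diver\bfv+\bfU\cdot\bfw\Big]
\end{aligned}\end{equation}
for the same times $t_0$ and $t$ as in \eqref{energy}. By \eqref{elem} and the Sobolev inequality, $\int_\Om|\varrho||\bfw|\dx\lesssim\En^{1/2}\|\grad\bfw\|_2$. Young's inequality and Gr\"onwall's lemma now give \eqref{basic}.

We also need the renormalized equation for $s=\rho/r$. If $b$ is smooth on $[0,\infty)$ and affine for large arguments, then
\begin{equation}\label{ren}
\Pt\big(rb(s)\big)+\diver\big(rb(s)\bfu\big)+\big(sb'(s)-b(s)\big)\diver(r\bfw)=0,
\end{equation}
with test functions smooth up to the boundary. To see this, approximate $r\,b(\rho/r)$ by finite sums of products of a function of $x$ and a function of $\rho$, and use $\diver(r\bfu)=\diver(r\bfw)$. Unlike \eqref{rel}, this identity has no term containing $\diver\bfv$.

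Fix a smooth nondecreasing function $\beta$, constant near $0$ and on $[2,\infty)$, with $\beta(s)=s-1$ near $s=1$. Put $b(s)=s\int_1^s\beta(y)y^{-2}\,\mathrm dy$, so that $sb'-b=\beta$. Both $\beta$ and $b$ may be used in \eqref{ren}. Evaluated at $s=\rho/r$, they satisfy
\begin{equation}\label{point}
\beta^2+|r\beta-\varrho|\lesssim P\lesssim\big(p(\rho)-p(r)\big)\beta,\qquad0\le b\lesssim\min(P,|\varrho|).
\end{equation}

\subsection{Proof of the contraction estimate}
Suppose that, for a given $T$, no constants $C_T,\delta_T$ work in \eqref{contr}. Using \eqref{basic}, we then find a sequence of weak solutions, whose index we omit, such that
\begin{equation}\label{seq}
0<\En(0)=\e^2\to0,\qquad\sup_{[0,T]}|z|_*+\|\bfU\|_{L^2_t(H^{-1}_x)}=o(\e),\qquad\En(T)>\e^2/2 .
\end{equation}
We show that this bounds $T$. Below, $t_0$ is any initial time allowed in \eqref{rel}, and $\iint$ denotes the integral over $(t_0,T)\times\Om$. The symbols $O$ and $o$ may depend on $T$ but are uniform in $t_0$. The constants $C_1,C_2,C_3$, and those implicit in $\lesssim$, do not depend on $T$.

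\medskip\noindent\emph{Step 1: lower order terms.}
By \eqref{basic} and \eqref{elem},
\[
\sup\En=O(\e^2),\qquad\|\bfw\|_{L^2_t(H^1_x)}=O(\e),\qquad\|\rho^\sharp\|_{L^\infty_t(L^{3/2}_x)}=O(\e^{4/3}).
\]
By \eqref{point}, $\beta/\e$ is bounded in $L^\infty_t(L^2_x)$, and $r\beta/\e\to0$ in $L^\infty_t(H^{-3}_x)$. Hence every compact operator on $L^2$ maps $\beta(t)$ to a term $o(\e)$, uniformly in $t$. Since $\beta$ is bounded, we also have $\beta\to0$ in $L^\infty_t(L^q_x)$ for all $q<\infty$.

Next, $r\bfw=\bfm-\varrho\bfw$ is $o(\e)$ in $L^2_t(H^{-3}_x)$. Interpolating with the $H^1$ bound gives $\|\bfw\|_{L^2_t(L^2_x)}=o(\e)$. Splitting the integrals according to whether $\rho\le2r$, we deduce
\begin{equation}\label{small}
\iint\big(\rho|\bfw|^2+|\varrho||\bfw|+|\beta||\bfw|\big)=o(\e^2).
\end{equation}
Thus \eqref{rel} becomes
\begin{equation}\label{rel2}
\En(T)+\mu\iint|\grad\bfw|^2\le\En(t_0)+(\gamma-1)\iint P|\diver\bfv|+o(\e^2).
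\end{equation}

\medskip\noindent\emph{Step 2: testing the momentum equation.}
Let $\Phi$ belong to $C([0,T];W^{1,q}_0)$ and tend to zero in this space for every $q<\infty$. Suppose that $\diver\Phi$ is bounded and that
\begin{equation}\label{Phi}\begin{gathered}
\|\Phi\|_{L^\infty_t(L^2_x)}=o(\e),\qquad\|\grad\Phi\|_{L^\infty_t(L^2_x)}+\|\Pt\Phi\|_{L^2_t(L^2_x)}=O(\e),\\
\|\Pt\Phi\|_{L^2_t(L^6_x)}=O(1).
\end{gathered}\end{equation}
We claim that
\begin{equation}\label{test}
\iint\big(p(\rho)-p(r)\big)\diver\Phi=\int_{t_0}^T\mathfrak a(\bfw,\Phi)\dt+o(\e^2).
\end{equation}
The field $\Phi$ is an admissible test function in \eqref{pert}. Indeed, by the equation and the Ne\v{c}as inequality, time mollifications of $p(\rho)$ lie in $L^{q'}(\Om)$ for some $q'>1$. The mollification can then be removed because $\diver\Phi$ is bounded.

It remains to estimate the other terms. Those at the times $t_0$ and $T$ are bounded by
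\[
C\En^{1/2}\big(\|\Phi\|_2+\|\rho^\sharp\|_{3/2}^{1/2}\|\Phi\|_6\big)=o(\e^2).
\]
With $\Psi=|\Pt\Phi|+|\grad\Phi|+|\Phi|$ we have
\[
\iint\rho|\bfw|\Psi\lesssim\|\bfw\|_{L^2_t(L^2_x)}\|\Psi\|_{L^2_t(L^2_x)}+\|\rho^\sharp\|_{L^\infty_t(L^{3/2}_x)}\|\bfw\|_{L^2_t(L^6_x)}\|\Psi\|_{L^2_t(L^6_x)}=o(\e^2).
\]
With $1/q=2/3-1/\gamma>0$ we have
\[
\iint\rho|\bfw|^2|\grad\Phi|\le\|\rho\|_{L^\infty_t(L^\gamma_x)}\|\bfw\|^2_{L^2_t(L^6_x)}\|\grad\Phi\|_{L^\infty_t(L^q_x)}=o(\e^2).
\]
Finally, $\iint|\varrho||\Phi|$ and $\iint\bfU\cdot\Phi$ are $o(\e^2)$ by Step 1 and \eqref{seq}. This proves \eqref{test}.

\medskip\noindent\emph{Step 3: the potential energy up to the wall.}
Let $\mathcal B$ be the Bogovski\u{\i} right inverse of the divergence. For $1<q<\infty$ it maps data of mean zero boundedly from $L^q$ to $W^{1,q}_0$, and from $(W^{1,q'})^*$ to $L^q$ \cite{ghh}. Take $\Phi=\mathcal B(r\beta-\overline{r\beta})$, where the bar denotes the mean over $\Om$.

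By \eqref{ren}, $\Pt(r\beta)$ is the sum of $-\diver(r\beta\bfu)$ and a term that is $O(\e)$ in $L^2_t(L^2_x)$. The field $r\beta\bfu$ is $O(\e)$ in $L^2_t(L^2_x)$ and $O(1)$ in $L^2_t(L^6_x)$. Together with Step 1, this verifies the hypotheses of Step 2. Moreover $\overline{r\beta}=O(\e^2)$ and $\|p(\rho)-p(r)\|_1=O(\e)$. Since $\|\grad\Phi\|_2^2\lesssim\int_\Om P\dx$, we obtain from \eqref{test}, \eqref{point} and Young's inequality
\begin{equation}\label{bog}
\iint P\le C_1\iint|\grad\bfw|^2+o(\e^2).
\end{equation}

\medskip\noindent\emph{Step 4: the potential energy in the interior.}
The function $\diver\bfv=-\bfv\cdot\grad\log r$ vanishes on $\partial\Om$. Choose a compact set $K\subset\Om$ outside which $(\gamma-1)|\diver\bfv|\le\mu/(2C_1)$. Since the flow of $\bfv$ preserves $\Om$, there is $\chi\in C_c^\infty([0,T]\times\Om)$ with
\[
\Pt\chi+\bfv\cdot\grad\chi=0,\qquad0\le\chi\le1,\qquad\chi=1\ \text{ on }[0,T]\times K .
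\]
Let $\chi_1\in C_c^\infty(\Om)$ equal $1$ near the spatial projection of $\supp\chi$. Take $\Phi=\chi_1\grad\Delta^{-1}(\chi r\beta)$, where $\Delta^{-1}$ is the Newtonian potential. The hypotheses of Step 2 hold as in Step 3, by the Calder\'on--Zygmund inequality.

The supports of $\grad\chi_1$ and $\chi$ are disjoint. By Step 1, $\diver\Phi-\chi r\beta$ and $\curl\Phi$ are therefore $o(\e)$ in the uniform norm. Thus \eqref{test} gives
\[
\iint\chi r\beta\big(p(\rho)-p(r)\big)=\nu\iint\chi r\beta\diver\bfw+o(\e^2).
\]
On the other hand, testing \eqref{ren} with $\chi$ gives
\[
\iint\chi r\beta\diver\bfw=-\Big[\int_\Om\chi rb\dx\Big]_{t_0}^T+\iint\big(rb\,\bfw\cdot\grad\chi-\chi\beta\,\bfw\cdot\grad r\big).
\]
The last integral is $o(\e^2)$ by \eqref{point} and \eqref{small}. Since $0\le b\lesssim P$, we conclude that
\begin{equation}\label{interior}
\int_{t_0}^T\!\int_KP\le C_2\En(t_0)+o(\e^2).
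\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
In the last integral of \eqref{rel2}, use \eqref{interior} on $K$ and \eqref{bog} outside $K$. The second contribution is absorbed by the left side. Using \eqref{bog} and \eqref{small} once more, we arrive at
\[
\En(T)+\int_{t_0}^T\En\dt\le C_3\En(t_0)+o(\e^2).
\]
Integrate this inequality over $t_0\in(0,T)$, and then apply it with $t_0=0$:
\[
T\,\En(T)\le C_3\int_0^T\En\dt+o(\e^2)\le C_3^2\e^2+o(\e^2).
\]
This contradicts \eqref{seq} if $T\ge T_0:=4C_3^2$.

For the linear system put $\beta=\varrho/r$, $b=\beta^2/2$ and $P=p'(r)\varrho^2/(2r)$. Then \eqref{rel} holds as an equality, with $r$ in place of $\rho$. Identity \eqref{ren} is replaced by
\[
\Pt(r\beta)+\diver(r\beta\bfv)+\diver(r\bfw)=0,\qquad\Pt(rb)+\diver(rb\bfv)+\beta\diver(r\bfw)=0 .
\]
The proofs above apply with $p'(r)\varrho$ in place of $p(\rho)-p(r)$. The terms containing $\rho^\sharp$, $\bfw\otimes\bfw:\grad\Phi$ and $b\,\bfw$ are absent, so only the $L^2$ bounds on $\Phi$ are needed. The smallness condition is removed by homogeneity. \qed

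\begin{thebibliography}{99}
\bibitem{at} P. Albano and D. Tataru, Carleman estimates and boundary observability for a coupled parabolic-hyperbolic system, \emph{Electron. J. Differential Equations} 2000, 1--15.
\bibitem{bata} M. Badra and T. Takahashi, On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems, \emph{ESAIM Control Optim. Calc. Var.} 20 (2014), 924--956.
\bibitem{bt} V. Barbu and R. Triggiani, Internal stabilization of Navier-Stokes equations with finite-dimensional controllers, \emph{Indiana Univ. Math. J.} 53 (2004), 1443--1494.
\bibitem{bony} J.-M. Bony, Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es, \emph{Ann. Inst. Fourier} 19 (1969), 277--304.
\bibitem{crz} F. W. Chaves-Silva, L. Rosier and E. Zuazua, Null controllability of a system of viscoelasticity with a moving control, \emph{J. Math. Pures Appl.} 101 (2014), 198--222.
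\bibitem{cmrr} S. Chowdhury, D. Maity, M. Ramaswamy and J.-P. Raymond, Local stabilization of the compressible Navier-Stokes system, around null velocity, in one dimension, \emph{J. Differential Equations} 259 (2015), 371--407.
\bibitem{crr} S. Chowdhury, M. Ramaswamy and J.-P. Raymond, Controllability and stabilizability of the linearized compressible Navier-Stokes system in one dimension, \emph{SIAM J. Control Optim.} 50 (2012), 2959--2987.
\bibitem{dms} S. Doboszczak, M. T. Mohan and S. S. Sritharan, Necessary conditions for distributed optimal control of linearized compressible Navier-Stokes equations with state constraints, arXiv:1910.11244.
\bibitem{en} K.-J. Engel and R. Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}, Springer, 2000.
\bibitem{egg} S. Ervedoza, O. Glass and S. Guerrero, Local exact controllability for the two- and three-dimensional compressible Navier-Stokes equations, \emph{Comm. Partial Differential Equations} 41 (2016), 1660--1691.
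\bibitem{fl} C. Fabre and G. Lebeau, Prolongement unique des solutions de l'\'equation de Stokes, \emph{Comm. Partial Differential Equations} 21 (1996), 573--596.
\bibitem{fjn} E. Feireisl, B. J. Jin and A. Novotn\'y, Relative entropies, suitable weak solutions, and weak-strong uniqueness for the compressible Navier-Stokes system, \emph{J. Math. Fluid Mech.} 14 (2012), 717--730.
\bibitem{fnp} E. Feireisl, A. Novotn\'y and H. Petzeltov\'a, On the existence of globally defined weak solutions to the Navier-Stokes equations, \emph{J. Math. Fluid Mech.} 3 (2001), 358--392.
\bibitem{fur} A. V. Fursikov, Stabilization for the 3D Navier-Stokes system by feedback boundary control, \emph{Discrete Contin. Dyn. Syst.} 10 (2004), 289--314.
\bibitem{ghh} M. Geissert, H. Heck and M. Hieber, On the equation $\diver u=g$ and Bogovski\u{\i}'s operator in Sobolev spaces of negative order, \emph{Oper. Theory Adv. Appl.} 168 (2006), 113--121.
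\bibitem{gl} G. Geymonat and P. Leyland, Transport and propagation of a perturbation of a flow of a compressible fluid in a bounded region, \emph{Arch. Rational Mech. Anal.} 100 (1987), 53--81.
\bibitem{ip} O. Yu. Imanuvilov and J.-P. Puel, Global Carleman estimates for weak solutions of elliptic nonhomogeneous Dirichlet problems, \emph{Int. Math. Res. Not.} 2003, no. 16, 883--913.
\bibitem{lz} J.-L. Lions and E. Zuazua, A generic uniqueness result for the Stokes system and its control theoretical consequences, \emph{Lecture Notes in Pure and Appl. Math.} 177 (1996), 221--235.
\bibitem{lions} P.-L. Lions, \emph{Mathematical Topics in Fluid Mechanics, Vol. 2: Compressible Models}, Oxford University Press, 1998.
\bibitem{maity} D. Maity, Some controllability results for linearized compressible Navier-Stokes system, \emph{ESAIM Control Optim. Calc. Var.} 21 (2015), 1002--1028.
\bibitem{mrr} D. Mitra, M. Ramaswamy and J.-P. Raymond, Local stabilization of compressible Navier-Stokes equations in one dimension around non-zero velocity, \emph{Adv. Differential Equations} 22 (2017), 693--736.
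\bibitem{ns} A. Novotn\'y and I. Stra\v{s}kraba, \emph{Introduction to the Mathematical Theory of Compressible Flow}, Oxford University Press, 2004.
\bibitem{ps} Y.-F. Peng and X. Shi, Exponential decay for Lions-Feireisl's weak solutions to the barotropic compressible Navier-Stokes equations in 3D bounded domains, arXiv:1805.06352.
\bibitem{sx} X. Song and C. Xiong, Uniform exponential stability for finite energy weak solutions to the barotropic compressible Navier-Stokes equations with large potential external forces, arXiv:2610.35320.
\bibitem{st} S. Sternberg, On the structure of local homeomorphisms of Euclidean $n$-space, II, \emph{Amer. J. Math.} 80 (1958), 623--631.
\bibitem{tri} R. Triggiani, On the stabilizability problem in Banach space, \emph{J. Math. Anal. Appl.} 52 (1975), 383--403.
\bibitem{uch} A. Uchiyama, On the compactness of operators of Hankel type, \emph{T\^ohoku Math. J.} 30 (1978), 163--171.
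\end{thebibliography}

\end{document}
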